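# A Sharp Threshold for Analog Computation with Unreliable Neurons

Claude

*Autonomous unpublished manuscript*

Analog recurrent neural networks owe their power to the unlimited precision of their neurons. This paper asks how much of that precision survives when every neuron is unreliable in the sense of von Neumann: at each tick it is exact with probability $1-\varepsilon$, and otherwise it emits a random value. Boolean computation can be protected for every $\varepsilon<1$. We show that analog computation has a critical error rate, equal to $\frac12$. Below it, $O(\log T)$ neurons with a suitable continuous activation function simulate any fixed analog network exactly for $T$ steps. Above it, $N$ neurons retain only $O(N)$ bits, whatever their weights, fan-in, and activation function, and binary neurons attain this bound. The standard saturated-linear neuron also passes through a transition. Networks of polylogarithmic size compute P/poly in polynomial time when $\varepsilon$ is small, and exactly a probabilistic polylogarithmic-space class when $\varepsilon\geqslant\frac12$.

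## 1. INTRODUCTION

A finite network of ideal analog neurons can store an unbounded amount of information, and with real weights it computes P/poly in polynomial time [SS94]. Siegelmann [Sie99] brought this model together with von Neumann's model of unreliable components [vN56]. She observed that a fixed network in which all neurons are unreliable has no long-term memory, and she therefore assumed that some neurons never fail. For networks without such neurons, she raised and left open the question of how the error rate, the size, and the duration of reliable computation constrain one another [Sie99, Section 3].

Behind this question lies a more basic one. Redundancy turns unreliable Boolean gates into a reliable digital computer. Does it turn unreliable analog neurons into a reliable *analog* computer, or only into a digital one? We show that the answer depends on the error rate, and we find the rate at which it changes.

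### 1.1. *Analog Networks with von Neumann Faults*

A neuron forms a weighted sum of the current values in the network and applies an activation function $\varphi:\mathbb R\to[0,1]$. The standard choice is the saturated-linear function
$$\sigma(y)=\min\{1,\max\{0,y\}\}.$$
At each tick each neuron fails independently with probability $\varepsilon$. A faulty neuron outputs a random number, say uniform in $[0,1]$. A neuron that does not fail is called *sound*, and its output is exact.

Averaging over many copies recovers a bit for every $\varepsilon<1$. It does not recover a real number, since one faulty term spoils the low-order digits of a sum. On the other hand, about $(1-\varepsilon)N$ of the $N$ neurons work with infinite precision at every tick, and several sums can be combined so that the faulty terms cancel. Thus it is not clear in advance whether precision must be lost.

### 1.2. *Main Results*

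For $\varepsilon<\frac12$, no precision need be lost. A network of $O(\log T)$ unreliable neurons follows any continuous dynamical system exactly, with constant slowdown, for $T$ steps. This order of size is optimal.

For $\varepsilon>\frac12$, after $O(\log N)$ ticks a network remembers only $O(N)$ bits about its earlier state. The weights may be arbitrary real numbers and the activation function may be any Borel function. The network is still a useful digital device, since it can hold $\Omega(N)$ bits for exponentially long. At $\varepsilon=\frac12$ the memory is also finite, and is polynomial in $N$.

The reason for the value $\frac12$ can be seen by looking backward in time. The inputs of $r$ neurons are $r$ linear forms in the previous state. We prove that, on average, these forms reveal the fine digits of at most $r(1-\varepsilon)/\varepsilon$ sound neurons, because faults hide all the others. Exact information is therefore controlled by a branching process, which dies out when $\varepsilon\geqslant\frac12$. When $\varepsilon<\frac12$, we construct networks in which it grows.

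The activation function that reaches the threshold is continuous but artificial. For $\sigma$ we prove that there is an analog phase at small $\varepsilon$ and a digital phase at $\varepsilon\geqslant\frac12$, and we identify the complexity class of each. We do not determine where in between the transition for $\sigma$ takes place.

### 1.3. *Earlier Work on Noise*

The classical theory of unreliable components concerns Boolean values. It includes redundant circuits [vN56, Pip85], memories of linear size [Tay68, Kuz73], noise thresholds for bounded fan-in [ES99], and the storage of a bit in logarithmic width [MMP20]. Its thresholds mark the loss of all information. Ours marks the loss of precision while digital information survives, somewhat as in the quantum-to-classical transition of Aharonov [Aha00].

A second line of work perturbs every neuron at every tick. The network then behaves like a finite automaton [Cas96, MO98, MS99, BRS04], with consequences for space complexity [BSR15] and for learning [FA23]. Those arguments rely on the noise blurring the whole state. With von Neumann faults, all $N$ neurons are hit together only once in about $\varepsilon^{-N}$ ticks. This shows that every network eventually forgets, but it does not distinguish between error rates or describe the exponentially long period before that.

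The closest positive result is due to Zlokapa *et al.* [ZTM+22]. They protect real-valued ReLU neurons against reset-to-zero faults by concatenated medians, with polylogarithmic overhead, and they estimate the threshold of their scheme numerically at about $3.7\%$. Our construction for $\sigma$ at small $\varepsilon$ combines this use of medians with the expander wiring of [Pip85], and we claim no new idea for it. The new results are the collapse for $\varepsilon\geqslant\frac12$ and the matching construction for all $\varepsilon<\frac12$.

Several tools are borrowed. The two counting arguments in Lemma 5.1 adapt the sampling lemma of Karger, Klein, and Tarjan [KKT95] and the leverage-score argument of Cohen *et al.* [CLM+15]. Compression by rejection sampling is standard in communication complexity [HJMR10]. Section 7 uses the fact that $k+1$ linear measurements almost surely locate $k$ continuous errors [WV10]. It also packs several numbers into one sum, as in [Kol57, WSV15], and many activation functions into one, as in [MP99].

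### 1.4. *Organization of the Paper*

Section 2 collects the digital models and tools that we need. Section 3 defines unreliable networks, and Section 4 states the theorems. Sections 5–8 contain the proofs. Section 9 examines other kinds of faults and neurons.

## 2. PRELIMINARIES: DIGITAL MODELS AND TOOLS

Logarithms are binary, $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the maximum norm.

### 2.1. *Streaming Algorithms and Advice Classes*

A *streaming algorithm with memory $S$* reads a word once and keeps $S$ bits between consecutive letters. It may use the current position, a read-only random string, and unlimited computation. In the *index problem* the input consists of $n$ bits followed by a number $i\in[n]$, and the answer is the $i$th bit. Solving it with error bounded below $\frac12$ requires memory $\Omega(n)$ [KNR99].

P/poly is the class of languages decided in polynomial time with polynomially long advice that depends only on the input length. We write BPSC//polylog for the languages decided by probabilistic Turing machines in polynomial time and polylogarithmic space, with polylogarithmic advice. The error must be at most $\frac13$ when the advice is correct.

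The second class is strictly smaller than the first. A language in P/poly may behave arbitrarily on the first $n$ words of length $n$, whereas a machine with polylogarithmic advice has only $2^{o(n)}$ behaviors there. Diagonalization over the machines gives the separation.

FACT 2.1 [SS94]. *Every language in* P/poly *is decided in polynomial time by a fixed fault-free $\sigma$-network with real weights, which reads its input at one letter per tick.*

### 2.2. *Samplers and Codes*

FACT 2.2. *For every $\gamma>0$ there is an $M$ such that, for all large $m$, there are multisets $I_1,\dots,I_m$ of $M$ elements of $[m]$ with the following property. For every $X\subseteq[m]$, all but $\gamma m$ indices $j$ satisfy*
$$\left|\frac{|I_j\cap X|}{M}-\frac{|X|}{m}\right|\leqslant\gamma .$$

Indeed, take the neighborhoods in a constant-degree expander whose normalized second singular value is at most $\gamma^{3/2}$ (see [Vad12]). The squares of the deviations then sum to at most $\gamma^3m$.

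FACT 2.3 [SiSp96, Theorem 11 and its proof]. *There are constants $d$, $\alpha>0$, and $\theta<1$ such that, for all large multiples $n$ of a fixed integer, there are a code in $\{0,1\}^n$ with $2^{\Omega(n)}$ words and a map $D:\{0,1\}^n\to\{0,1\}^n$ with the following properties. Each output bit of $D$ depends on at most $d$ input bits, and each input bit affects at most $d$ output bits. If $c$ is a codeword and $\operatorname{dist}(y,c)\leqslant\alpha n$, then $\operatorname{dist}(D(y),c)\leqslant\theta\operatorname{dist}(y,c)$.*

## 3. UNRELIABLE ANALOG NETWORKS

Fix $0<\varepsilon<1$ and a probability density $g$ supported on $[0,1]$. We assume that $g$, as a function on $\mathbb R$, has finite total variation $V$. Then $V\geqslant2$ and
$$g\leqslant V,\qquad \int|g(y+s)-g(y)|\,dy\leqslant V|s|.\tag{1}$$
Constants may depend on $\varepsilon$, on $g$, and on the finite input alphabet $\Sigma$.

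DEFINITION 3.1. A *network* of size $N$ consists of a real $N\times N$ matrix $W$, a bias vector $b(a)\in\mathbb R^N$ for each $a\in\Sigma$, and a Borel function $\varphi:\mathbb R\to[0,1]$. On input $u_1u_2\cdots$, the *intended value* of neuron $i$ at tick $t\geqslant1$ is
$$\varphi\Big(\sum_jW_{ij}x_j(t-1)+b_i(u_t)\Big).\tag{2}$$
The argument of $\varphi$ is the neuron's *potential*. The intended values at tick $0$ form the *initial state*.

At each tick $t\geqslant0$, each neuron is faulty with probability $\varepsilon$. A sound neuron takes its intended value as $x_i(t)$. A faulty neuron takes a sample $\xi_i(t)$ from $g$. All these choices are independent.

We write $F_t$ for the set of faulty neurons at tick $t$. The sequence of these sets, without the values $\xi_i(t)$, is the *fault pattern*.

DEFINITION 3.2. A network *holds $J$ messages for $T$ ticks* if there are $J$ initial states, one input word, and a possibly randomized decoder that identifies a uniformly chosen one of these states from $x(T)$ with probability at least $\frac23$. The *capacity* $\operatorname{Cap}_\varepsilon(N,T)$ is the supremum of $\log J$ over all networks of size $N$.

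The capacity is nonincreasing in $T$, since a decoder can simulate further ticks.

DEFINITION 3.3. A *continuous system* is a family of continuous maps $f_a:[0,1]^n\to[0,1]^n$, $a\in\Sigma$, with trajectories $z(s)=f_{u_s}(z(s-1))$. A network *simulates it exactly for $T$ steps, with period $P$ and error $\delta$*, if there are an encoding of $z(0)$ as an initial state and a Lipschitz readout $R$ with the following property. For every $z(0)$ and every input word, when each letter is held for $P$ ticks,
$$\Pr\big(R(x(sP))=z(s)\text{ for all }s\leqslant T\big)\geqslant1-\delta .$$

Every fault-free $\sigma$-network is a continuous system. Our encodings repeat an affine image of each coordinate, and our readouts take an order statistic of the copies.

## 4. THE MAIN RESULTS

### 4.1. *Memory*

THEOREM 1. *There are constants $c,C>0$ such that the following hold for $N\geqslant C$.*

(a) *If $\varepsilon<\frac12$, then $\operatorname{Cap}_\varepsilon(N,T)=\infty$ for $T\leqslant2^{cN}$.*

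(b) *If $\varepsilon=\frac12$, then $cN\leqslant\operatorname{Cap}_\varepsilon(N,T)\leqslant CN^2\log N$ for $CN\leqslant T\leqslant2^{cN}$.*

(c) *If $\varepsilon>\frac12$, then $cN\leqslant\operatorname{Cap}_\varepsilon(N,T)\leqslant CN$ for $C\log N\leqslant T\leqslant2^{cN}$.*

*The lower bounds in* (b) *and* (c) *are attained by threshold neurons.*

An exponential limit on $T$ is unavoidable. Within $2\varepsilon^{-N}$ ticks, all neurons fail together with probability at least $1-e^{-2}$, so the capacity at that time is zero.

### 4.2. *The Digital Phase*

Let $\Phi_t$ be the random map that takes $x(t-1)$ to $x(t)$. An *$\eta$-approximation* of the network is a process $\tilde x(t)\in[0,1]^N$ such that $\tilde x(t)$ is independent of the faults after tick $t$, and
$$\|\tilde x(0)-x(0)\|\leqslant\eta,\qquad\|\tilde x(t)-\Phi_t(\tilde x(t-1))\|\leqslant\eta .$$
Rounding the weights and the states produces such a process.

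THEOREM 2. *Let $\varepsilon\geqslant\frac12$, $N,T\geqslant2$, $0<\delta<\frac12$, and $\ell=\log(NT/\delta)$. Fix a network of size $N$ and an initial state.*

(a) *A streaming algorithm, reading $u_1\cdots u_T$, can sample $x(T)$ to within $\delta$ in total variation. Its memory is $O(N\ell)$ if $\varepsilon>\frac12$, and $O(N^2\ell\log N)$ if $\varepsilon=\frac12$.*

(b) *Suppose that the update* (2) *and a function $h:[0,1]^N\to[0,1]$ are $\Lambda$-Lipschitz, with $\Lambda\geqslant1$. Then every $2^{-p}$-approximation satisfies $|\mathbb Eh(\tilde x(T))-\mathbb Eh(x(T))|\leqslant\delta$, where*
$$p=O(\ell\log(N\Lambda))\ \text{ if }\varepsilon>\tfrac12,\qquad p=O(N\ell\,(N+\log\Lambda))\ \text{ if }\varepsilon=\tfrac12 .$$

In fault-free networks the number of relevant bits can grow linearly with time [SS94]. In [Sie99] it is shown to grow only logarithmically for the probabilities of the coins. Part (b) says that in the digital phase the logarithmic law governs the weights and the states as well.

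### 4.3. *The Analog Phase*

THEOREM 3. *Let $\varepsilon<\frac12$. For every continuous system there are a continuous activation function and constants $C,P$ such that, for all $T\geqslant2$ and $0<\delta<\frac12$, a network of size at most $C\log(T/\delta)$ simulates the system exactly for $T$ steps, with period $P$ and error $\delta$.*

*A single continuous activation function serves for all $\varepsilon<\frac12$ and all systems given by real-weight $\sigma$-networks.*

COROLLARY 4.1. *The least size of a network that solves the index problem in polynomial time, with error at most $\frac13$, is $\Theta(\log n)$ if $\varepsilon<\frac12$. It is $\Omega(\sqrt n/\log n)$ if $\varepsilon=\frac12$, and $\Omega(n/\log n)$ if $\varepsilon>\frac12$.*

Here the input is presented once, on a fixed schedule, and the answer is read from the final state. The upper bound follows from Fact 2.1 and Theorem 3. The bound $\Omega(\log n)$ holds because the first bit must be remembered for $n-1$ ticks. The other two bounds follow from Theorem 2(a).

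### 4.4. *Saturated-Linear Networks*

Here let $g$ be uniform. A language $L$ belongs to $\mathrm{NET}(\varepsilon)$ if, for each length $n$, there are a $\sigma$-network with an initial state, an affine function $A$, and integers $P,T\leqslant n^{O(1)}$ such that:

1. The size is $(\log n)^{O(1)}$. The weights, biases, and coefficients of $A$ are real numbers of absolute value at most $2^{(\log n)^{O(1)}}$.
2. If $|w|=n$ and the word $w\#$ is presented repeatedly, each letter for $P$ ticks, then $\mathbb E\,\sigma(A(x(T)))$ is at least $\frac23$ for $w\in L$ and at most $\frac13$ otherwise.

THEOREM 4. *There is an absolute constant $\varepsilon_0>0$ such that*
$$\mathrm{NET}(\varepsilon)=\mathrm{P/poly}\ \text{ for }\varepsilon\leqslant\varepsilon_0,\qquad \mathrm{NET}(\varepsilon)=\mathrm{BPSC//polylog}\ \text{ for }\tfrac12\leqslant\varepsilon<1 .$$

TABLE I

The Phases of Unreliable Analog Networks

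| Error rate | Bits held by $N$ neurons | Size for the index problem | $\mathrm{NET}(\varepsilon)$ |
|---|---|---|---|
| $\varepsilon<\frac12$ | unbounded | $\Theta(\log n)$ | P/poly if $\varepsilon\leqslant\varepsilon_0$ |
| $\varepsilon=\frac12$ | $O(N^2\log N)$ | $\Omega(\sqrt n/\log n)$ | BPSC//polylog |
| $\varepsilon>\frac12$ | $\Theta(N)$ | $\Omega(n/\log n)$ | BPSC//polylog |

## 5. HOW FAULTS HIDE SOUND NEURONS

### 5.1. *One Tick*

Suppose that we observe $r$ linear forms in the state, that is, a vector $\sum_ix_iw_i\in\mathbb R^r$. The next lemma divides the neurons into a small *exposed* set $E$ and a *hidden* set $H$. The contribution of the hidden neurons is dominated by one finite measure, whatever their values are. None of the bounds depends on the vectors $w_i$.

LEMMA 5.1. *Let $w_1,\dots,w_N\in\mathbb R^r$, with $r\leqslant N$, and let $F$ contain each $i\in[N]$ independently with probability $\varepsilon$. There is a rule that assigns to $F$ a set $E\subseteq[N]\setminus F$ and a measure $\nu$ on $\mathbb R^r$ such that, with $H=[N]\setminus E$:*

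(i) *Each $w_i$, $i\in H$, is a linear combination of the $w_j$, $j\in F$, with coefficients of absolute value at most $\Gamma$.*

(ii) *For all $x_i\in[0,1]$, and independent $\xi_j$ of density $g$, the law of*
$$Y=\sum_{i\in H\setminus F}x_iw_i+\sum_{j\in F}\xi_jw_j$$
*is at most $\nu$ on every Borel set.*

*The rule can be chosen to satisfy either of the following.*

(A) *We have $\Gamma=2^N$, and $\nu$ has mass at most $(VN)^r$. Moreover, $|E|$ is stochastically dominated by a sum of $r$ independent variables, each equal to $k\geqslant0$ with probability $\varepsilon(1-\varepsilon)^k$.*

(B) *For a given $K\geqslant1$, we have $\Gamma=\sqrt K$, the mass of $\nu$ is at most $(eKVN/r)^{2r}$, and*
$$\mathbb E|E|\leqslant\Big(1+\frac1K\Big)\frac{1-\varepsilon}{\varepsilon}\,r .$$

*For $r=0$, the set $E$ is empty and the mass is $1$.*

*Proof.* Suppose first that $E$ has been chosen so that (i) holds. Let $L$ be the span of the $w_j$, $j\in F$, let $s=\dim L$, and let $B\subseteq F$ index a basis of $L$. For a set $J\subseteq H$ of size $s$, write $\operatorname{vol}(J)$ for the $s$-dimensional volume of the parallelepiped spanned by its vectors.

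Condition on the $\xi_j$ with $j\notin B$. Then $Y$ has density at most $V^s/\operatorname{vol}(B)$ on $L$, and this bound survives removing the conditioning. Also, $Y$ lies in the zonotope $Z=\sum_{i\in H}[0,1]w_i$. Hence (ii) holds with $\nu$ a multiple of Lebesgue measure on $Z$, of mass
$$V^s\operatorname{vol}(Z)/\operatorname{vol}(B).\tag{3}$$
If $s=0$, take the unit mass at the origin.

*Rule* (A). Start with the zero subspace. As long as some uninspected vector lies outside the current subspace, inspect the one farthest from it, breaking ties by index. If the neuron is sound, put it in $E$. If it is faulty, put it in $B$ and add its vector to the subspace.

Each inspection reveals a fresh coin, and the procedure stops no later than the $r$th faulty one. This gives the bound on $|E|$. At the end, every vector indexed by $H$ lies in the span of those indexed by $B$.

Let $v_1,\dots,v_s$ be the vectors of $B$ in the order chosen. Let $e_1,\dots,e_s$ be their Gram–Schmidt orthonormalization, and put $\rho_k=\langle v_k,e_k\rangle>0$. When $v_k$ was chosen, each $i\in H$ was either uninspected or already in $B$. Therefore
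$$|\langle w_i,e_k\rangle|\leqslant\rho_k\qquad(i\in H).$$
Thus $Z$ lies in a box with sides $N\rho_k$, while $\operatorname{vol}(B)=\prod\rho_k$. So (3) is at most $(VN)^r$. If $w_i=\sum c_kv_k$, taking the inner product with $e_k$ gives $|c_k|\leqslant1+\sum_{l>k}|c_l|$. Hence $|c_k|\leqslant2^{s-k}$, which proves (i).

*Rule* (B). Say that a set $G$ *masks* $i$ if $w_i=\sum_{j\in G}c_jw_j$ with $\sum c_j^2\leqslant K$. Let $E$ consist of the sound neurons that $F$ does not mask. Then $F$ masks all of $H$, which gives (i).

Let $U$ count the $i\in F$ that are not masked by $F\setminus\{i\}$. Whether $F\setminus\{i\}$ masks $i$ is independent of whether $i$ is faulty, so
$$\frac{\mathbb E|E|}{1-\varepsilon}=\frac{\mathbb EU}{\varepsilon}.$$

To bound $U$, let $X$ be the $s\times|F|$ matrix with columns $w_j$, $j\in F$, in orthonormal coordinates on $L$. Let $\Pi$ be the orthogonal projection onto its row space, and put $\tau_i=\Pi_{ii}$. Then
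$$\sum_i\tau_i=s,\qquad w_i=\sum_j\Pi_{ji}w_j,\qquad\sum_j\Pi_{ji}^2=\tau_i .$$
If $\tau_i<1$, solving the middle equation for $w_i$ expresses it through $F\setminus\{i\}$, with squared coefficients summing to $\tau_i/(1-\tau_i)$. Every index counted by $U$ therefore has $\tau_i>K/(K+1)$. Hence $U\leqslant(1+1/K)r$.

It remains to bound (3). Choose $B\subseteq F$ of maximal volume. For $J\subseteq H$ of size $s$, the matrix of its vectors is $XC$, where the columns of $C$ have Euclidean norm at most $\sqrt K$. The Cauchy–Binet formula and the inequalities of Cauchy–Schwarz and Hadamard give
$$\operatorname{vol}(J)\leqslant\det(XX^{\mathsf T})^{1/2}\det(C^{\mathsf T}C)^{1/2}\leqslant\binom Ns^{1/2}\operatorname{vol}(B)\,K^{s/2}.$$
The volume of a zonotope is $\sum_J\operatorname{vol}(J)$. Thus (3) is at most
$$V^sK^{s/2}\binom Ns^{3/2}\leqslant(eKVN/s)^{2s}\leqslant(eKVN/r)^{2r}.\qquad∎$$

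### 5.2. *A Window of Ticks*

From here through Section 6.2, let $\varepsilon\geqslant\frac12$. If $\varepsilon=\frac12$, use rule (A). If $\varepsilon>\frac12$, use rule (B), with $K$ so large that
$$q=\Big(1+\frac1K\Big)\frac{1-\varepsilon}{\varepsilon}<1 .$$

Consider ticks $1,\dots,k$. For $A\subseteq[N]$, let $W_A$ consist of the rows of $W$ indexed by $A$. Put $A_k=[N]$. For $t=k-1,\dots,1$, apply the rule to the columns of $W_{A_{t+1}}$ and the set $F_t$. Call the exposed set $A_t$ and the measure $\nu_t$.

The window is *opaque* if $A_1=\varnothing$. Its *cost* $\kappa$ is the product of the masses of the $\nu_t$. Both depend only on $W$ and the fault pattern.

LEMMA 5.2. *Fix an opaque pattern and the letters $u_1,\dots,u_k$. There is a measure $\mu$ of mass $\kappa$ such that, for every $x(0)$, the conditional law of $x(k)$ is at most $\mu$.*

*Proof.* For $1\leqslant t<k$, put $y(t)=W_{A_{t+1}}x(t)$. Split it into the contribution of the neurons in $A_t$ and the contribution $Y_t$ of the hidden neurons.

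For $t=1$ the first contribution is zero. For $t>1$ it is a Borel function of $y(t-1)$, because the neurons of $A_t$ are sound and $y(t-1)$ determines their potentials. Finally, $y(k-1)=Wx(k-1)$ determines every intended value at tick $k$. Therefore
$$x(k)=\Psi(Y_1,\dots,Y_{k-1},\xi(k))$$
for a Borel function $\Psi$ that does not depend on $x(0)$.

By Lemma 5.1(ii), the law of $Y_t$ given all earlier states is at most $\nu_t$. So the joint law of the $Y_t$ is at most $\nu_1\times\cdots\times\nu_{k-1}$. Take for $\mu$ the image under $\Psi$ of the product of this measure with the law of $\xi(k)$. ∎

LEMMA 5.3. *If $\varepsilon>\frac12$, then*
$$\Pr(\text{not opaque})\leqslant Nq^{k-1},\qquad\log\kappa=O(kN),\qquad\mathbb E\log\kappa=O(N).$$
*If $\varepsilon=\frac12$, then*
$$\Pr(\text{not opaque})\leqslant2^{-\lfloor(k-1)/(2N)\rfloor},\qquad\log\kappa\leqslant kN\log(VN).$$

*Proof.* The deterministic bounds on $\kappa$ follow directly from Lemma 5.1. For the others, note that $A_{t+1}$ depends only on faults after tick $t$, so it is independent of $F_t$.

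Let $\varepsilon>\frac12$. By induction, $\mathbb E|A_{k-j}|\leqslant q^jN$, which gives the first bound. The function $r\mapsto2r\log(eKVN/r)$ is concave and increasing on $[0,N]$. By Jensen's inequality,
$$\mathbb E\log\kappa\leqslant\sum_{j\geqslant0}2q^jN\log(eKVq^{-j})=O(N).\tag{4}$$

Let $\varepsilon=\frac12$. The geometric law in rule (A) has generating function $f(z)=1/(2-z)$. Hence
$$\mathbb Ez^{|A_t|}\geqslant\mathbb Ef(z)^{|A_{t+1}|}\qquad(0\leqslant z\leqslant1).$$
The $j$th iterate of $f$ at $0$ is $j/(j+1)$. Starting from any set of size at most $N$, the process is therefore nonempty after $j$ steps with probability at most $N/(j+1)$. So each block of $2N$ steps empties it with conditional probability at least $\frac12$. Once empty, it stays empty. ∎

## 6. THE DIGITAL PHASE

### 6.1. *Bounds on Memory*

*Proof of the upper bounds in Theorem 1.* Choose $k$ so that the window is opaque with probability at least $\frac56$. Choose $\beta$ so that $\log\kappa\leqslant\beta$ with probability at least $\frac56$. By Lemma 5.3 and Markov's inequality, we may take $k=O(\log N)$ and $\beta=O(N)$ when $\varepsilon>\frac12$. When $\varepsilon=\frac12$, we may take $k=O(N)$ and $\beta=O(N^2\log N)$.

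Suppose that $J$ messages are held for $k$ ticks. Let $D_i(x)$ be the probability that the decoder answers $i$ on seeing $x$. Given an opaque pattern, its average success probability is at most
$$\frac1J\sum_i\int D_i\,d\mu\leqslant\frac\kappa J .$$
Hence $\frac23\leqslant\frac13+2^\beta/J$, and $\log J\leqslant\beta+2$. ∎

*Proof of Theorem 2(a).* Cut the time into windows of $k$ ticks, each opaque except with probability $\delta/(2T)$. By Lemma 5.3, we may take $k=O(\ell)$ if $\varepsilon>\frac12$, and $k=O(N\ell)$ if $\varepsilon=\frac12$.

The algorithm's random string specifies $x(0)$ and the fault pattern. For each opaque window and each $v\in\Sigma^k$, it also specifies independent points $z_1,z_2,\dots$ of law $\mu/\kappa$, where $\mu$ is the measure of Lemma 5.2 for that window and word.

The algorithm buffers the letters $v$ of the current window. Given the state at the beginning of the window, the state at its end has a density $\pi\leqslant1$ with respect to $\mu$. The algorithm accepts each $z_j$ with probability $\pi(z_j)$ and takes the first accepted index $j$. Then $z_j$ has exactly the required law, and $j$ is geometric with mean $\kappa$. The pair $(v,j)$ determines the new state, and the algorithm stores only this pair. A final incomplete window is buffered and simulated directly.

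The algorithm gives up if a window is not opaque or if $j>\lceil\kappa\ln(2T/\delta)\rceil$. This happens with total probability at most $\delta$. Its memory is $O(k+\max\log\kappa+\ell)$, and Lemma 5.3 gives the stated bounds. ∎

### 6.2. *Bounds on Precision*

LEMMA 6.1. *Suppose that the update is $\Lambda$-Lipschitz, and put $R=N\Gamma\Lambda\geqslant2$. Given an opaque pattern, the laws of $x(k)$ from two starting points at distance $d$ differ by at most $NVR^kd$ in total variation.*

*Proof.* We couple two runs $x,x'$ so that, unless the coupling fails,
$$y'(t)=y(t),\qquad\|x'(t)-x(t)\|\leqslant R^td\qquad(1\leqslant t<k).$$

Suppose that the coupling has succeeded before tick $t$. The sound neurons then differ by at most $\Lambda R^{t-1}d$. Those in $A_t$ agree, since either $t=1$ and $A_t$ is empty, or $y'(t-1)=y(t-1)$.

For each sound hidden neuron $i$, write $w_i=\sum_{j\in F_t}c_{ij}w_j$ as in Lemma 5.1(i). Put
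$$s_j=-\sum_ic_{ij}\big(x_i'(t)-x_i(t)\big),\qquad j\in F_t .$$
These shifts are determined before the fault values of tick $t$ are drawn, and $|s_j|\leqslant R^td$. By (1), we can couple the fault values so that $\xi_j'=\xi_j+s_j$ for all $j$, except with probability $NVR^td$. The shifts cancel the differences among the sound hidden neurons, so $y'(t)=y(t)$.

At tick $k$ all potentials agree, and we use equal fault values. The total failure probability is at most $NVd\sum_{t<k}R^t\leqslant NVR^kd$. ∎

*Proof of Theorem 2(b).* Choose $k$ so that a window is opaque except with probability $\delta/(2T+2)$. Let $Q_t(x)$ be the expectation of $h(x(T))$ when $x(t)=x$. For all $t\leqslant T$,
$$|Q_t(x)-Q_t(x')|\leqslant\frac{\delta}{2T+2}+NVR^k\|x-x'\|.\tag{5}$$
For $T-t\geqslant k$ this follows from Lemma 6.1. For $T-t<k$, the function $Q_t$ is $\Lambda^k$-Lipschitz.

Since $\Phi_t$ is independent of $\tilde x(t-1)$,
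$$\mathbb EQ_t(\Phi_t(\tilde x(t-1)))=\mathbb EQ_{t-1}(\tilde x(t-1)).$$
Applying (5) at $t=0,\dots,T$ and telescoping gives
$$|\mathbb Eh(\tilde x(T))-\mathbb Eh(x(T))|\leqslant\frac\delta2+(T+1)NVR^k2^{-p}.$$
Thus $p=O(\ell+k\log R)$ suffices. For $\varepsilon>\frac12$ we have $k=O(\ell)$ and $\Gamma=O(1)$. For $\varepsilon=\frac12$ we have $k=O(N\ell)$ and $\Gamma=2^N$. ∎

### 6.3. *Digital Information Survives*

We now prove the lower bounds in Theorem 1(b) and (c), following the memories of [Tay68, Kuz73]. Use the threshold activation function. A *bundle* consists of $B$ neurons with the same incoming weights, and hence the same intended bit. Its *reading* is
$$\frac{\text{average value in the bundle}-\varepsilon\,\mathbb E\xi}{1-\varepsilon},\tag{6}$$
whose expectation is that bit.

Take $d,\alpha,\theta$, and $D$ from Fact 2.3. Call a bundle *off* at a tick if, for either value of the intended bit, its faults would move the reading by more than $2^{-d-2}$. These events are independent, and by Hoeffding's inequality their probability tends to zero as $B$ grows.

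Write each output of $D$ in disjunctive normal form, replace each gate by a bundle, and feed the outputs back to the inputs. Each gate applies a threshold to a signed sum of at most $2^d$ readings, so it is correct if none of those bundles is off. Each off bundle spoils $O(1)$ bits of one iteration of $D$.

For a large constant $B$, an iteration therefore introduces at most $(1-\theta)\alpha n/2$ errors, except with probability $2^{-\Omega(n)}$. Starting from a codeword, the intended bits stay within distance $\alpha n/2$ of it for $2^{\Omega(n)}$ iterations with high probability. The decoder rounds the final readings, obtaining a word within distance $\alpha n$, and iterates $D$. The network has size $O(n)$ and holds $2^{\Omega(n)}$ messages. ∎

## 7. THE ANALOG PHASE

Throughout this section $\varepsilon<\frac12$. We prove Theorem 3 in two steps. First we compute an arbitrary continuous function exactly, with a success probability that is small but does not depend on the function. Then we use such computations to restore one another.

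A *gadget* is a layered feedforward network of unreliable neurons, each with its own continuous activation function. It reads exact inputs and ends in one neuron, the *apex*. Its *result* is the intended value of the apex.

LEMMA 7.1 (*Step* 1). *There is an $\alpha>0$, depending only on $\varepsilon$, with the following property. For every $M$ and every continuous $G:[0,1]^M\to[0,1]$, there is a gadget whose result, on every input $h$, satisfies*
$$\Pr(\text{result}=G(h))\geqslant\alpha,\qquad\Pr(\text{result}\notin\{0,G(h)\})\leqslant\alpha/100 .$$
*Its depth depends only on $\varepsilon$ and $M$.*

*Proof.* The gadget is a funnel that narrows slowly to a constant width. We specify its shape, weights, and activation functions in turn. Put $\gamma=1/2000$.

*Shape.* Choose $1<\lambda<(1-\varepsilon)/\varepsilon$. This is where $\varepsilon<\frac12$ is needed. Layer $0$ is the apex. For $1\leqslant d\leqslant D$, layer $d$ has $n_d=\lceil r\lambda^{d-1}\rceil$ neurons and feeds layer $d-1$. In this proof, $S_d$ and $F_d$ denote the sound and faulty neurons of layer $d$.

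Below layer $D$ is a pool of neurons with intended value $0$. Let $\zeta$ be the sum of their actual values. Neuron $i$ of layer $D$ has potential $\zeta+h_{i\bmod(M+1)}$, where $h_0=0$.

Call a pattern *typical* if:

1. $F_1=\varnothing$.
2. $1\leqslant|F_{d+1}|<|S_d|$ for $1\leqslant d<D$.
3. The pool contains a faulty neuron.
4. $S_D$ meets every residue class modulo $M+1$.

Choose $0<\theta<\varepsilon$ with $(\varepsilon+\theta)\lambda<1-\varepsilon-\theta$. For large $r$, condition 2 follows from condition 1 whenever the fraction of faults in every layer $d\geqslant2$ is within $\theta$ of $\varepsilon$. By Hoeffding's inequality, this fails with probability at most $\sum_{d\geqslant2}2e^{-2\theta^2r\lambda^{d-1}}$. Fix $r$ so that the sum is at most $\gamma$. This choice does not depend on $D$, $M$, or $G$. Put
$$\beta=\Pr(F_1=\varnothing)=(1-\varepsilon)^r,\qquad\alpha=\beta/2 .$$
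Now choose the size of the pool and $D\geqslant2$ so that conditions 3 and 4 each fail with probability at most $\gamma$.

*Weights.* For $0\leqslant d<D$, give the connection from neuron $i$ of layer $d+1$ to neuron $j$ of layer $d$ the weight $1/(i+j)$. Every square submatrix of this Cauchy matrix is nonsingular.

Let $S$ be a set of rows and $F$ a set of columns with $|F|<|S|$. Some nontrivial rational combination of $|F|+1$ rows of $S$ vanishes on $F$. It vanishes on no other column, since that would give a singular submatrix. We may therefore fix an integer vector $c(S,F)$, in the span of the rows $S$, whose zero set is exactly $F$. There are finitely many such vectors over all layers. Let $Q$ be an integer larger than $2$ plus the largest absolute value of their entries.

For $1\leqslant i\leqslant n_D$, define the Cantor set
$$C_i=\Big\{\sum_{j\geqslant0}\omega_jQ^{-(jn_D+i)}:\ \omega_j\in\{0,1\}\Big\}.$$
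Different sets use different digit positions. Each chosen vector $c$ has two properties.

- If $z_i\in C_i$, then $\sum c_iz_i$ determines every $z_i$ with $c_i\neq0$. A first discrepancy at position $k$ contributes at least $Q^{-k}$, and all later positions together contribute less.
- The set $Z_c$ of all such sums is compact and has measure zero. It is covered by $2^k$ intervals of length $2Q^{-k}$.

*Activation functions.* Given a typical pattern, every potential in layers $1,\dots,D$ contains a nonzero multiple of a fault value that is independent of its other terms. Its density is therefore bounded, uniformly in $h$ and in the activation functions. All potentials lie in a fixed bounded interval.

Choose a Cantor set $\Omega$ of nearly full measure in this interval, so that, given any typical pattern, all these potentials lie in $\Omega$ except with probability $\gamma$. Give neuron $i$ of each layer $1,\dots,D$ an activation function that maps $\Omega$ homeomorphically onto $C_i$, extended continuously to $\mathbb R$.

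*Good runs.* Write $x^d$ for the vector of values in layer $d$. Call a run *$\tau$-separated* if
$$\operatorname{dist}(c\cdot x^{d+1},Z_c)\geqslant\tau$$
whenever $1\leqslant d<D$ and $c=c(S_d,F)$ with $|F|<|S_d|$ and $F_{d+1}\not\subseteq F$. Such a vector has a nonzero integer entry at a faulty neuron. Thus, given the pattern, $c\cdot x^{d+1}$ has density at most $V$. Since $Z_c$ is compact and null, we can fix $\tau>0$ so that separation fails with probability at most $\gamma$, for every $h$ and every typical pattern.

A *good run* consists of an input $h$, a typical pattern, and values of all neurons below the apex, such that the sound neurons obey their equations, the potentials in layers $1,\dots,D$ lie in $\Omega$, and the run is $\tau$-separated. These conditions are closed, so the set of good runs is compact. For every $h$,
$$\Pr(\text{good}\mid F_1=\varnothing)\geqslant1-5\gamma.\tag{7}$$

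*Decoding.* We claim that two good runs with the same apex potential have the same input. We show by induction on $d$ that they have the same set $S_d$ and the same values on it. Primes refer to the second run.

For $d=1$, all neurons are sound. The apex potential is a nonzero multiple of $c\cdot x^1$, where $c$ is a chosen vector without zero entries. It therefore determines $x^1$.

Assume the claim for some $d<D$. The activation functions are injective on $\Omega$, so the potentials on $S_d$ agree. With $c=c(S_d,F'_{d+1})$, it follows that
$$c\cdot x^{d+1}=c\cdot(x')^{d+1}\in Z_c .$$
Separation of the first run forces $F_{d+1}\subseteq F'_{d+1}$. By symmetry the two sets are equal. The displayed equation now shows that the values on $S_{d+1}$ agree, which completes the induction.

At $d=D$ the potentials on $S_D$ agree. By condition 4, they determine $\zeta$ and every $\zeta+h_j$. This proves the claim.

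*The apex.* Let $Y$ be the set of apex potentials of good runs. It is compact, and it is null because it lies in a multiple of some $Z_c$. By the claim, the input is a function $h(y)$ on $Y$. Its graph is compact, so it is continuous.

If $F_1\neq\varnothing$, the apex potential has a bounded density, uniformly in $h$. Choose an open neighborhood $U$ of $Y$ so small that
$$\Pr(F_1\neq\varnothing\text{ and the apex potential lies in }U)\leqslant\gamma\beta .$$
By Tietze's theorem, there is a continuous activation function equal to $G(h(y))$ on $Y$ and to $0$ outside $U$. Give it to the apex.

By (7), the result is $G(h)$ with probability at least $(1-5\gamma)\beta>\alpha$. It lies outside $\{0,G(h)\}$ with probability at most $6\gamma\beta<\alpha/100$. ∎

A gadget rarely succeeds, but it is much more often right than misleading. Since $\alpha$ does not depend on $M$, one gadget can afford to read enough others to find the successful ones.

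LEMMA 7.2 (*Step* 2). *Every continuous system has a simulation as in Theorem 3 that uses finitely many continuous activation functions, each on a bounded interval. The functions and intervals do not depend on $T$ or $\delta$.*

*Proof.* Put
$$a=\frac{\alpha(1-\varepsilon)}2>\frac\alpha4,\qquad\theta=\frac a{50V},\qquad\chi(z)=1-\theta+\theta z .$$
Each of the $n$ coordinates is represented by a group of $m$ neurons. A group is *healthy for $z$* if at least $am$ of its values equal $\chi(z)$ and at most $am/8$ exceed $\chi(z)$. Its $\lceil am/2\rceil$th largest value is then $\chi(z)$. Applying $\chi^{-1}$ and clipping to $[0,1]$ gives the Lipschitz readout.

Take $M$ and $I_1,\dots,I_m$ from Fact 2.2, with $\gamma=a/(200n)$. Encode the input letters by distinct numbers in $[0,1]$, and extend the system continuously to all values of this number.

Define a continuous function $G_i$ of $n$ lists of $M$ numbers and one letter as follows. Take the $\lceil aM/2\rceil$th largest entry of each list, apply $\chi^{-1}$, and clip to $[0,1]$. Apply the system's map to the resulting point, and return $\chi$ of its $i$th coordinate.

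Neuron $j$ of group $i$ is the apex of its own copy of the gadget for $G_i$. This copy reads the positions $I_j$ of every group, and it receives the letter through its biases. All gadgets have the same depth, so the groups are renewed with period $P=D+1$. Since the wiring is layered, values at other phases of the period have no effect. Initially every neuron of group $i$ has intended value $\chi(z_i(0))$, and all other intended values are $0$.

Suppose that the groups are healthy for $z(s)$ at tick $sP$. In each group, apply Fact 2.2 to the set of correct values and to the set of excessive values. At most $2n\gamma m=am/100$ indices $j$ are exceptional for one of these sets. For any other $j$, each list has at least $aM/2$ correct entries and fewer than $aM/2$ excessive ones. On these lists $G_i$ equals $\chi(z_i(s+1))$.

For such a $j$, the actual new value of the apex is correct with probability at least $\alpha(1-\varepsilon)=2a$. It is excessive only if the result is misleading or a fault of the apex lands in $[1-\theta,1]$. This has probability at most
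$$\alpha/100+V\theta\leqslant0.06a .$$
So the expected number of correct values is at least $1.9am$. The expected number of excessive values, including the exceptional indices, is at most $0.07am$.

Given the old groups, the gadgets are independent. By Hoeffding's inequality, all new groups are healthy except with probability $2ne^{-\Omega(m)}$. The same bound holds at tick $0$. A union bound shows that $m=O(\log(T/\delta))$ suffices. ∎

*Proof of Theorems 3 and 1(a).* Shift the intervals of Lemma 7.2 apart by changing the biases, and interpolate between them. This produces one continuous activation function and proves the first assertion of Theorem 3. Applying it to the identity map of $[0,1]$, and adding idle neurons if needed, proves Theorem 1(a).

For the second assertion, regard the weights and biases of a $\sigma$-network, rescaled using an integer bound, as additional coordinates that never change. All real-weight $\sigma$-networks are then covered by countably many continuous systems.

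A gadget has finitely many neurons, so its probabilities vary continuously with $\varepsilon$, uniformly in its input. The estimates above have slack, and hence each construction works in a neighborhood of its error rate. Countably many such neighborhoods cover $(0,\frac12)$. Place the resulting countable family of activation functions on disjoint intervals tending to infinity, and interpolate. ∎

## 8. SATURATED-LINEAR NETWORKS

We first record the median construction credited in Section 1.3.

LEMMA 8.1. *There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\leqslant\varepsilon_0$, every fault-free $\sigma$-network is simulated exactly for $T$ steps, with constant period and error $\delta$, by an unreliable $\sigma$-network of size $O(\log(T/\delta))$.*

*Proof.* One update can be written as a layered circuit of $\sigma$-gates of fan-in at most two. To do so, accumulate each weighted sum one term at a time, scaled and shifted into $[0,1]$, and undo the scaling in the last gate.

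Represent each gate by $m$ neurons, at most $m/20$ of which may be wrong. Apply the gate componentwise. If at most $m/40$ of these neurons fail, at most $m/8$ results are wrong.

Then restore the group. Using Fact 2.2 with $\gamma=1/40$, let the new $j$th value be the median of the results in positions $I_j$. All but $m/40$ of these medians are correct. On $[0,1]$,
$$\max(x,y)=\sigma\big(\sigma(y)+\sigma(x-y)\big),\qquad\min(x,y)=\sigma\big(\sigma(x)-\sigma(x-y)\big).$$
A sorting network therefore computes each median exactly, with a layered $\sigma$-circuit of some absolute size $s$.

Put $\varepsilon_0=1/(80s)$. Except with probability $e^{-\Omega(m)}$, at most $m/40$ neurons fail in the componentwise step, and at most $m/40$ median circuits contain a fault. Again at most $m/20$ values are wrong. The same holds at tick $0$. Take the median as the readout and $m=O(\log(T/\delta))$. ∎

*Proof of Theorem 4.* (1) *Small error rates.* Let $L\in\mathrm{P/poly}$. Take the network of Fact 2.1, with a few additional neurons that ignore the input after the first $\#$ and retain the answer. Apply Lemma 8.1 and read the average of the answer group. This puts $L$ in $\mathrm{NET}(\varepsilon)$, with size $O(\log n)$.

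Conversely, the update and readout of a network in the definition of $\mathrm{NET}(\varepsilon)$ are $\Lambda$-Lipschitz with $\log\Lambda=(\log n)^{O(1)}$. Polynomially many bits of precision thus suffice to follow it for $T$ ticks. Also, $O(\log n)$ bits of $\varepsilon$ suffice to sample its fault pattern with small error in total variation. We obtain a polynomial-time probabilistic machine with polynomial advice. Amplifying and fixing its coins gives $L\in\mathrm{P/poly}$.

(2) *Error rates at least $\frac12$.* Let $L\in\mathrm{NET}(\varepsilon)$. By Theorem 2(b), polylogarithmically many bits of precision suffice. The advice consists of $P$, $T$, and truncations of $\varepsilon$, the initial state, and all coefficients. A probabilistic machine stores the rounded state and draws the leading bits of the fault values. It accepts with probability approximately equal to the readout. This takes polynomial time and polylogarithmic space, and a constant number of repetitions brings the error below $\frac13$.

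Conversely, let $L\in\mathrm{BPSC//polylog}$. Carry out one step of its machine during each presentation of $w\#$, using a position counter to pick out the scanned input bit. The update for one letter is a layered Boolean circuit of polylogarithmic size and depth. It has the advice built in and uses one random bit. Let $P$ be its depth.

Replace every gate by a bundle of $B=O(\log n)$ neurons. With high probability, every reading (6) throughout the computation is within $\frac18$ of its intended bit. Then $\sigma(6-4X-4Y)$ computes NAND exactly from two readings $X,Y$, and $\sigma(4X-2)$ copies a bit.

For a random bit, let a bundle have intended value $\sigma(n^c(\zeta-\zeta'))$, where $\zeta,\zeta'$ are the sums of two pools of $B$ neurons with intended value $0$. The difference is symmetric, and it has density at most $1$ if either pool contains a fault. This value is therefore within $O((1-\varepsilon)^B+n^{-c})$ of a fair bit in total variation, independently at different ticks. Choose $c$ and the constant in $B$ large enough. After first reducing the error of the machine, we obtain $L\in\mathrm{NET}(\varepsilon)$. ∎

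## 9. OTHER FAULTS AND OTHER NEURONS

We close by identifying which features of the model cause the collapse.

*Remark* 9.1 (*The faults may be small*). The upper bounds of Theorems 1 and 2(a) use only the bound $V$ on the density. Their proofs are unchanged if the density depends on the neuron's intended value. They thus cover a fault that merely spreads that value uniformly over a subinterval of length $2^{-b}$, with $b\geqslant1$. By (4), the capacity for $\varepsilon>\frac12$ is then $O(bN)$. Up to a constant factor, the network has only the precision of its faulty neurons.

*Remark* 9.2 (*The density assumption cannot be dropped*). Suppose that a fault resets a neuron to $0$, as for the amnesic neurons of [Sie99]. Let all $N$ neurons hold a number $z\in[1-\frac1{2N},1]$, and let each read the sum of all values. That sum is $kz$, where $k$ is the number of sound neurons. The ranges for different $k$ are disjoint, so a continuous activation function recovers $z$ whenever $k\geqslant1$. The capacity is infinite for exponentially long at every $\varepsilon<1$.

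*Remark* 9.3 (*The neuron must form a single sum*). A unit that outputs the most frequent of its $N$ inputs preserves a real number as long as two units are sound at every tick. It does so under the faults of Definition 3.1, at every $\varepsilon<1$. The threshold $\frac12$ is therefore a property of neurons that add their inputs before applying a nonlinearity.

Two questions remain open. One is the location of the transition for $\sigma$, between $\varepsilon_0$ and $\frac12$. The other is the true order of the capacity at $\varepsilon=\frac12$.
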